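\documentclass[prl,aps,twocolumn,footinbib]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\usepackage{times}

\begin{document}

\title{Finite spikes obstruct exact mean-field theory for neurons with modulated electrical synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The exact firing-rate equations for electrically coupled quadratic integrate-and-fire (QIF) neurons allow asymmetric spikes and a time-dependent coupling conductance, but they need spikes of infinite height. We ask whether other ionic currents can remove this restriction. We consider noiseless, periodically firing neurons with Ohmic synapses, any number of gating variables and a current-dependent frequency, driven by prescribed, arbitrarily weak modulations of current and conductance. For every smooth model whose voltage trace is not a tangent function we prove two obstructions. First, identical neurons admit no exact firing-rate model of finite dimension; this also holds for models with a finite reset. Second, for Lorentzian currents of any width and generic center, and rates growing at most as a sublinear power of the current, the population produces echoes after arbitrarily long pauses. No model that relaxes to a fixed point reproduces them. For identical QIF neurons with a finite reset we obtain the optimal small-signal error in every dimension. Finally, at one fixed conductance we construct exactly solvable neurons with any smooth spike shape.
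\end{abstract}
\maketitle

A gap junction transmits the whole time course of an action potential, and so its effect on synchrony depends on the shape of the spike~\cite{CK00,LR03,PMG03,OBH09}. This is hard to reconcile with exact mean-field theory~\cite{OA08,LBS13,MPR15}, which was first applied to gap junctions for quadratic integrate-and-fire (QIF) neurons with infinite, symmetric spikes~\cite{Lai15,PDR19}.

Montbri\'o and Paz\'o removed the symmetry~\cite{MP20}. They let the peak $V_p$ and the reset $-V_r$ diverge at a fixed ratio $a=V_p/V_r$. For Lorentzian currents of center $\bar\eta$ and half-width $\Delta$, and unit membrane time constant, their firing-rate equations (FREs) can be written as
\begin{subequations}
\label{fre}
\begin{eqnarray}
\dot r&=&\Delta/\pi+2rv_s-gr,\\
\dot v_s&=&v_s^2+\bar\eta-\pi^2r^2-gv_s+j .
\end{eqnarray}
\end{subequations}
Here $r$ is the firing rate and $v=v_s+r\ln a$ is the mean voltage. The common current $j=gv+Jr+I$ collects electrical, chemical and external inputs. Spike asymmetry thus acts as a chemical synapse of strength $g\ln a$. Equations~\eqref{fre} remain exact when $j$ and $g$ vary in time, a property that also underlies the treatment of conductance-based synapses~\cite{CB19}.

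Can the infinite height be removed as well? Bounded waveforms have been used for the signal that a QIF neuron emits~\cite{Lai15,Pie24}, but the neuron's own voltage still diverges. The closest result is Cestnik's two-phase neuron~\cite{Ces26}, which has a bounded voltage and exact FREs. During its downstroke, however, currents enter through a voltage-dependent factor, and Cestnik notes that his reduction fails if they are simply added. On the structural side, exact reductions have been traced to the M\"obius group~\cite{MMS09} and to finite-dimensional Lie algebras~\cite{MD26}, and such reductions have been classified for units with two variables~\cite{Tok26}. This leaves open whether some neuron with enough gating variables has bounded spikes and exact FREs, by whatever mechanism.

In this Letter we prove that, for Ohmic synapses of variable conductance and in the two senses specified below, an exact theory forces the voltage to follow the tangent of the QIF model. We assume no ansatz for the density of neurons. The obstruction can be invisible in the usual phase reduction, and appears in general at second order in the input. We then quantify the error caused by the finite resetting rule of~\cite{MP20}, and show by an example that variation of the conductance is essential. We borrow the maximal-rank argument of control theory~\cite{Sus73,Jak80}, the use of the Borsuk--Ulam theorem for approximation bounds~\cite{DHM89}, and the echo mechanism known for plasmas and phase oscillators~\cite{GOM67,OPAG08}.

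\paragraph{Neuron model.--}
Our main concern is the class of models
\begin{equation}
\dot V=f(V,W)+\eta+j(t)-g(t)V,\quad \dot W=h(V,W),
\label{hh}
\end{equation}
where $W$ stands for finitely many gating variables and $f,h$ are smooth ($C^\infty$). It contains the Hodgkin--Huxley, Morris--Lecar and FitzHugh--Nagumo equations. We absorb the constant part of $j$ into $\eta$, and write $j=u_1(t)$ and $g=g_0-u_2(t)$ with $g_0>0$. To include the known solvable models we allow, more generally, any smooth system
\begin{equation}
\dot{\bm x}=F(\bm x)+[\eta+u_1(t)]E(\bm x)+u_2(t)H(\bm x)
\label{gen}
\end{equation}
on a manifold. Vector fields act on functions as derivatives. We call Eq.~\eqref{gen} \emph{Ohmic} in a region if a smooth function $V$ satisfies $EV=1$ and $H=VE$ there. Equation~\eqref{hh} is Ohmic everywhere, with $E=\partial_V$. The $\theta$-neuron is Ohmic except at the instant of the spike, and the neuron of~\cite{Ces26} is Ohmic during its first phase.

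We assume that for $u=0$ and some $\eta=\eta_0$ there is an exponentially stable limit cycle, of period $T=2\pi/\omega$. A spike is a crossing of a section that the cycle meets once, transversally. Such a cycle persists for $\eta$ near $\eta_0$. Its basin carries a smooth asymptotic phase $\Theta$, which grows at rate $\omega$ when $u=0$, and orbits approach exponentially the orbit on the cycle with the same phase~\cite{Guc75}. We set $\Theta=0$ at the spike and parametrize the cycle by $\phi=\Theta$. Primes and brackets $\langle\cdot\rangle$ denote derivatives and averages in $\phi$. The phase responses to current and conductance are the restrictions to the cycle of
\[
Z=E\Theta,\qquad Q=H\Theta .
\]
We assume that $d\omega/d\eta=\langle Z\rangle$ does not vanish at $\eta_0$.

\paragraph{Population model.--}
Infinitely many neurons receive the same input $u=(u_1,u_2)$. It is piecewise continuous, with $\sup|u|<\varepsilon$ for an arbitrarily small, fixed $\varepsilon>0$. As in Eqs.~\eqref{fre}, we regard $j$ and $g$ as prescribed. In a network this corresponds to the external current $I=j-gv-Jr$. Neurons with $\eta$ near $\eta_0$ start on their cycles with uniformly distributed phases. The others, if present, start from any distribution that depends measurably on $\eta$ alone.

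A \emph{model of dimension $d$} assigns to the input on each interval $[0,t_0]$ a state in $\mathbb R^d$, continuously in the supremum norm. If the input vanishes after $t_0$, this state determines the predicted rate $\hat r(t)$ for $t>t_0$. Every well-posed system of $d$ differential equations is such a model. Its \emph{error} is the supremum over inputs of
\[
\limsup_{t\to\infty}\frac1t\int_{t_0}^{t_0+t}|r-\hat r|\,dt' .
\]

\medskip\noindent\textbf{Theorem 1.} \emph{Under these assumptions, let Eq.~\eqref{gen} be Ohmic near an arc of the cycle. Suppose that on this arc the voltage is not of the form}
\begin{equation}
V(\phi)=V_0+V_1\tan[m(\phi-\phi_0)/2]
\label{tan}
\end{equation}
\emph{for any real $V_0,V_1,\phi_0$ and integer $m\ge1$.}

\emph{(i) Let all neurons have $\eta=\eta_0$. For each $d$ there is $e_d>0$ such that every model of dimension $d$ has error at least $e_d$.}

\emph{(ii) Let the currents be Lorentzian. Suppose that, for the allowed inputs, a neuron fires at most $C(1+|\eta|)^\gamma$ times in any unit interval, with $0\le\gamma<1$. Then there are inputs $A,B$ of finite duration, integers $n,k\ge1$, a sequence $L\to\infty$, and a continuous function $\chi$ with compact support and zero integral, with the following property. If $A$ starts at time $-nL$ and $B$ at time $0$, then}
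\begin{equation}
\int r(kL+t)\,\chi(t)\,dt\;\longrightarrow\; S(\bar\eta,\Delta).
\label{echo}
\end{equation}
\emph{For every $\Delta>0$, $S$ vanishes only at isolated values of $\bar\eta$.}
\medskip

Equation~\eqref{tan} is either constant or unbounded on the circle. Taking the whole cycle as the arc, we see that the theorem covers every model~\eqref{hh} with such a cycle and a nonconstant voltage.

Part (ii) describes an echo, whose size does not decay with the pause. Consider FREs of any dimension that start at an asymptotically stable fixed point, and return to it after $A$ alone and after $B$ alone. Equations~\eqref{fre} behave in this way when $\Delta>0$. As $L\to\infty$ their state tends to the fixed point at time $0$, and again near time $kL$. They therefore predict the limit zero in Eq.~\eqref{echo}. Their worst-case error in the supremum norm is at least $|S|/\!\int|\chi|$, \emph{independently of their dimension}.

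\paragraph{Theoretical analysis.--}
Fix $\eta=\eta_0$. Apply an input supported in $[0,\ell]$, and let $\bm x_t(\phi)$ be the orbit that starts on the cycle at phase $\phi$. We call the input a \emph{stimulus} if these orbits stay in the basin and the phase map
\[
K(\phi)=\Theta(\bm x_\ell(\phi))-\omega\ell
\]
is an orientation-preserving diffeomorphism. Increasing $\ell$ does not change $K$. Small perturbations of a stimulus on a bounded interval are stimuli, and $K$ depends smoothly on them. To a first-order change $\delta K$ we associate the \emph{variation} $\xi=\delta K/K'$. We will use the change of variables
\begin{equation}
\langle e^{inK}K'\varphi\rangle=\langle e^{in\phi}\,\varphi\circ K^{-1}\rangle .
\label{cov}
\end{equation}

One family of stimuli suffices to probe the second order. Take $X,Y\in\{E,H\}$ and $0<c<\varepsilon$. Apply the constant input $cX$ during a short interval $[0,t]$, and call the phase map $K_t$. A further infinitesimal kick along $Y$ at time $t$ gives
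\[
\xi_t=(Y\Theta)(\bm x_t)/K_t' .
\]
This is a uniform limit of variations, produced by pulses of shrinking width. At $t=0$ we have $K_0(\phi)=\phi$, $\xi_0=Y\Theta$, and
\begin{equation}
\partial_tK_t=c\,X\Theta,\qquad
\partial_t\xi_t=\omega(Y\Theta)'+c\,D_{XY},
\label{der}
\end{equation}
where, on the cycle,
\[
D_{XY}=XY\Theta-(Y\Theta)(X\Theta)' .
\]

Let $\mathcal S_m$ be the real span of $1$, $\cos m\phi$ and $\sin m\phi$. The proof of Theorem 1 turns on the condition that, for some $m\ge1$,
\begin{equation}
Z,\ Q,\ D_{EE},\ D_{EH},\ D_{HE},\ D_{HH}\in\mathcal S_m .
\label{M}
\end{equation}
We first show that Eq.~\eqref{M} implies Eq.~\eqref{tan}, and then that its failure implies (i) and (ii). On the Ohmic arc $Q=VZ$, with $Z\not\equiv0$ and $V$ nonconstant by hypothesis. Hence $Z$ and $Q$ are not both constant.

\paragraph{Spike shape imposed by Ohm's law.--}
On the arc, the relations $EV=1$ and $H=VE$ give
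\begin{subequations}
\label{ohm}
\begin{eqnarray}
D_{EH}&=&Z+VD_{EE},\label{ohma}\\
D_{HE}&=&VD_{EE}-Z^2V',\label{ohmb}\\
D_{HH}&=&Q+VD_{HE}.\label{ohmc}
\end{eqnarray}
\end{subequations}
Assume Eq.~\eqref{M}. Each of the three functions $\xi=Z$, $D_{EE}$, $D_{HE}$ then lies in $\mathcal S_m$, and $V\xi$ agrees on the arc with an element of $\mathcal S_m$.

Put $s=\tan[m(\phi-\phi_1)/2]$. Every element of $\mathcal S_m$ is a real polynomial in $s$ of degree at most two, divided by $1+s^2$. Let $p$ and $q$ be the numerators of $Z$ and $Q$, so that $V=q/p$. Choose $\phi_1$ with $Z\ne0$ at $s=\infty$. Then $p$ has degree exactly two.

Suppose that $p$ and $q$ are coprime. Then $p$ divides the numerator of each of the three functions $\xi$, so $D_{EE}=c_1Z$ and $D_{HE}=c_2Z$ with constants $c_1,c_2$. Since $s'=m(1+s^2)/2$, Eq.~\eqref{ohmb} becomes the polynomial identity
\[
\frac m2\Big(p\frac{dq}{ds}-q\frac{dp}{ds}\Big)=c_1q-c_2p .
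\]
It follows that $p$ divides $c_1+(m/2)\,dp/ds$. This is impossible, because that polynomial has degree exactly one.

Thus $p$ and $q$ have a common factor, and $V$ is a ratio of real polynomials of degree at most one in $s$. Equivalently, $V$ is a ratio of two linear combinations of the sine and cosine of $m(\phi-\phi_1)/2$. Writing the denominator as a multiple of $\cos[m(\phi-\phi_0)/2]$ gives Eq.~\eqref{tan}. Under the hypothesis of Theorem 1, Eq.~\eqref{M} therefore fails for every $m$.

The second order is indispensable here. Given any smooth periodic $U$ and $Z$, let $W$ be an angle and set $y=V-U(W)$, $\Theta=W+Z(W)y$. Near $y=0$, the equations $\dot\Theta=\omega$, $\dot y=-y$ define a neuron with waveform $U$ and phase response $Z$. Choose $Z=b+\cos\phi$ with $b>1$, and the bounded waveform $U=\sin\phi/Z$ used in~\cite{Lai15}. Then $Z,Q\in\mathcal S_1$, so the phase-reduced population obeys the Ott--Antonsen equations exactly. By Theorem 1, the neurons themselves have no exact reduction.

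\paragraph{Identical neurons.--}
We now prove (i). A \emph{train} is a finite sequence of stimuli, and we associate with it the composition $\Phi$ of their phase maps. Start the stimuli at multiples of $T$, separated by long pauses. The neurons return to the cycle during each pause, so the actual phase map converges to $\Phi$ as the pauses grow. The convergence is uniform in $\phi$ and over small perturbations with finitely many parameters.

Late spikes of a neuron with phase map $\Phi$ approach the times at which $\Phi+\omega t\in2\pi\mathbb Z$. Therefore
\begin{equation}
\lim_{t\to\infty}\frac1t\int_{t_0}^{t_0+t} r\,e^{-in\omega t'}dt'=\frac{\mu_n}{T},
\qquad \mu_n=\langle e^{in\Phi}\rangle .
\label{mom}
\end{equation}

Suppose that a train depends on $\lambda\in\mathbb R^{d+1}$, and that a finite vector $\mu(\lambda)$ of these moments has an injective differential at $\lambda=0$. On a small sphere, $\mu(\lambda)$ and $\mu(-\lambda)$ then differ by at least some $2\delta>0$ in the maximum norm. With sufficiently long pauses the actual moments differ by at least $\delta$. By the Borsuk--Ulam theorem, a continuous map from this sphere to $\mathbb R^d$ takes equal values at some pair $\pm\lambda$. Any model of dimension $d$ thus makes the same prediction for two such inputs. By Eq.~\eqref{mom} its error is at least $\delta/(2T)$, a bound that does not depend on the model.

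Let $\mathcal T(\Phi)$ be the space of variations $\xi=\delta\Phi/\Phi'$ obtained by perturbing the stimuli of a train. By Eq.~\eqref{cov},
\[
\delta\mu_n=in\,\langle e^{in\phi}\,\xi\circ\Phi^{-1}\rangle,
\]
which vanishes for all $n\ge1$ only if $\xi$ is constant. So the preceding bound applies whenever some train has $\dim\mathcal T(\Phi)\ge d+2$. It remains to exclude that these dimensions are bounded.

Suppose that they are, and let the train $\Phi_0$ attain the maximum. With $\Phi^*\xi=(\xi\circ\Phi)/\Phi'$, the chain rule gives
\begin{equation}
\mathcal T(\Psi\circ\Phi)=\mathcal T(\Phi)+\Phi^*\mathcal T(\Psi).
\label{chain}
\end{equation}
Maximality implies $\Phi_0^*\mathcal T(\Psi)\subset\mathcal T(\Phi_0)$ for every train $\Psi$. Hence the sum $\mathcal A$ of all the spaces $\mathcal T(\Psi)$ is finite dimensional. In particular it is closed, and contains $Z$, $Q$, $\xi_t$ and $\partial_t\xi_t$. Equation~\eqref{chain} also shows that $\Phi^*\mathcal A\subset\mathcal A$ for every train.

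Delaying every stimulus by $\vartheta/\omega$ replaces $\Phi(\phi)$ by $\Phi(\phi+\vartheta)-\vartheta$. Thus $\mathcal A$ is invariant under translations, and its complexification is spanned by finitely many exponentials $e^{in\phi}$. Differentiating $K_t^*\xi$ at $t=0$ shows that $\mathcal A$ is invariant under $\xi\mapsto Z\xi'-Z'\xi$, and likewise with $Q$. The same holds for the translates of $Z$ and $Q$, and hence for each of their Fourier components.

Let $m>0$ be a harmonic present in $Z$ or $Q$. The corresponding operation sends $e^{in\phi}$ to $i(n-m)e^{i(n+m)\phi}$. A harmonic $n>0$ of $\mathcal A$ with $n\neq m$ would generate all of $n+m,n+2m,\dots$, which is impossible. So $\mathcal A\subset\mathcal S_m$, and Eq.~\eqref{der} yields Eq.~\eqref{M}. This contradiction proves (i).

\paragraph{Lorentzian currents and echoes.--}
For stimuli $A,B$ at $\eta=\eta_0$, and integers $n,k\ge1$, define
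\[
\alpha_k(A)=\langle e^{-ikK_A}\rangle,\qquad
\beta_{nk}(B)=\langle e^{inK_B+ik\phi}\rangle .
\]
We claim that some product $\alpha_k(A)\beta_{nk}(B)$ is nonzero. Suppose not. Call $k$ \emph{driven} if $\alpha_k(A)\ne0$ for some $A$. For driven $k$, every $\beta_{nk}$ vanishes for all stimuli. A variation $\xi$ changes these quantities by
\begin{equation}
\begin{split}
\delta\alpha_k&=-ik\,\langle e^{-ikK}K'\xi\rangle,\\
\delta\beta_{nk}&=in\,\langle e^{inK}K'\xi\,e^{ik\phi}\rangle .
\end{split}
\label{dab}
\end{equation}
Take first the zero stimulus, with $\xi=Z$ or $Q$. The first formula shows that every positive harmonic of $Z$ or $Q$ is driven. The second shows that neither has a harmonic above a driven $k$. If $m$ is their lowest positive harmonic, it follows that $Z,Q\in\mathcal S_m$, that $m$ is driven, and that no $l$ with $0<l<m$ is driven.

Now insert $K_t$ and $\xi_t$ into Eq.~\eqref{dab}, use Eq.~\eqref{cov}, and differentiate at $t=0$. From $\delta\alpha_l=0$ we find that
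\[
\partial_t\xi_t-c\,(X\Theta)(Y\Theta)'
\]
has no harmonic $l$ with $0<l<m$. The second term contains only multiples of $m$. By Eq.~\eqref{der}, $D_{XY}$ has no such harmonic either. From $\delta\beta_{nm}=0$ for all $n\ge1$ we find that
\[
e^{im\phi}\,\partial_t\xi_t-c\,(X\Theta)\big(e^{im\phi}\,Y\Theta\big)'
\]
has no negative harmonics. Here the second term contains only the harmonics $0,m,2m,3m$. So $D_{XY}$ has no harmonic below $-m$. Being real, it belongs to $\mathcal S_m$. We have obtained Eq.~\eqref{M}, and this contradiction proves the claim.

Choose $A,B,n,k$ with a nonzero product. The inputs $A$ and $B$ are stimuli for all $\eta$ in a small interval $\mathcal J$ around $\eta_0$, on which $d\omega/d\eta\ne0$. With $\omega_0=\omega(\eta_0)$ and $T=2\pi/\omega_0$, set
\[
\chi(t)=e^{-in\omega_0t}\max(1-|t|/T,\,0).
\]
This function has zero integral. Let $R_L(\eta)$ be the integral in Eq.~\eqref{echo} for the neurons with current $\eta$. For $\eta\in\mathcal J$ they approach their cycle during both pauses. Uniformly on $\mathcal J$, we therefore have $R_L=P(\eta,\omega L)+o(1)$, where
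\begin{eqnarray*}
P(\eta,\vartheta)&=&\big\langle\Gamma\big(K_B(K_A(\phi)+n\vartheta)+k\vartheta\big)\big\rangle,\\
\Gamma(\psi)&=&\textstyle\sum_{l\in\mathbb Z}\chi\big((2\pi l-\psi)/\omega\big),
\end{eqnarray*}
and $\omega,K_A,K_B$ are evaluated at $\eta$. The function $P$ is continuous, and $2\pi$-periodic in $\vartheta$. Since $d\omega/d\eta\ne0$, the Riemann--Lebesgue lemma shows that $R_L$ converges weakly on $\mathcal J$ to the $\vartheta$-average $\bar P(\eta)$.

At $\eta_0$ the translates of the triangular window sum to one, so $\Gamma(\psi)=e^{in\psi}$. The substitution $\psi=K_A(\phi)+n\vartheta$ gives
\[
\bar P(\eta_0)=\alpha_k(A)\,\beta_{nk}(B)\ne0 .
\]

It remains to exclude a cancellation by the neurons outside $\mathcal J$, whose dynamics is arbitrary. The functions $R_L/(1+|\eta|)^\gamma$ are uniformly bounded. Along some sequence $L\to\infty$ they have a weak-$*$ limit $R_\infty/(1+|\eta|)^\gamma$, with $R_\infty=\bar P$ on $\mathcal J$. Since $\gamma<1$, Eq.~\eqref{echo} holds with
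\[
S(\bar\eta,\Delta)=\frac1\pi\int_{-\infty}^{\infty}
\frac{\Delta\,R_\infty(\eta)\,d\eta}{(\eta-\bar\eta)^2+\Delta^2}.
\]
This Poisson integral is harmonic, hence real analytic, for $\Delta>0$. It is not identically zero, because $S(\eta_0,\Delta)\to\bar P(\eta_0)$ as $\Delta\to0$. If its zeros on a line $\Delta=\Delta_1$ had an accumulation point, it would vanish on that line. Convolution with a Lorentzian would make it vanish for all $\Delta>\Delta_1$, and analyticity would make it vanish everywhere. Its zeros on each line are therefore isolated, and Theorem 1 is proved.

\paragraph{Finite resetting rule.--}
For neurons with a reset the obstruction appears at first order, and can be quantified. We take identical neurons\footnote{Without a refractory period, the rate of a QIF neuron with finite reset grows as $\eta/(V_p+V_r)$. Its average over Lorentzian currents is then infinite.}. The QIF neuron of~\cite{MP20} obeys, for $u=0$,
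\[
\dot V=(V-g_0/2)^2+\kappa^2,\qquad \kappa^2=\eta_0-g_0^2/4>0,
\]
between $-V_r$ and $V_p$. Let $z(t)=1/\dot V$ for $0<t<T$, and write $[z]=z(T^-)-z(0^+)$. Define
\begin{equation}
\sigma_n=\frac{n\omega}{T}\,
\frac{\sqrt{[\dot z]^2+n^2\omega^2[z]^2}}{n^2\omega^2-4\kappa^2}.
\label{sigma}
\end{equation}
Since $T<\pi/\kappa$, we have $\omega>2\kappa$, and $\sigma_n$ decreases with $n$.

\medskip\noindent\textbf{Theorem 2.} \emph{(i) Supplement Eq.~\eqref{hh} with a reset $(V_p,W)\mapsto(-V_r,\mathcal R(W))$, where $\mathcal R$ is smooth and $0<V_p,V_r<\infty$. Suppose there is a linearly stable periodic orbit with one reset per period, $\dot V>0$ at the peak, and $Z\not\equiv0$. Then the conclusion of Theorem 1(i) holds.}

\emph{(ii) For the QIF neuron at constant $g=g_0$, let $n=\lfloor d/2\rfloor+1$ and fix $M\ge n$. Apply during $[0,T]$ a current made of the harmonics $1,\dots,M$, with root-mean-square (rms) amplitude at most $\epsilon$. Ask for the same harmonics of $r$ during $[T,2T]$. The least worst-case rms error among all models of dimension $d$ is $\sigma_n\epsilon+O(\epsilon^2)$.}
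\medskip

To prove this, we use that the asymptotic phase is smooth up to the peak and unchanged by the reset~\cite{SKN17}. Explicitly, at the peak it equals $\sum_{l\ge0}(2\pi-\omega T_l)$, where $T_l$ are the subsequent interspike intervals. The series converges with its derivatives because the return map is contracting. Consequently $\dot\Theta=\omega+(u_1+u_2V)\partial_V\Theta$, with no jumps.

Under an input of size $O(\epsilon)$ on $[0,T]$, an orbit stays within $O(\epsilon)$ of the unperturbed one, except during a time $O(\epsilon)$ around the reset. Uniformly in $\phi$, it follows that
\begin{equation}
\begin{split}
K(\phi)=\phi+\int_0^T\big[&u_1(t)Z(\phi+\omega t)\\
&+u_2(t)Q(\phi+\omega t)\big]dt+O(\epsilon^2).
\end{split}
\label{lin}
\end{equation}
If $Z$ and $Q$ were both trigonometric polynomials, the bounded quotient $V=Q/Z$ would be continuous on the circle. But $V$ jumps at the reset. One of them thus has infinitely many harmonics. Feeding $d+1$ of these into the corresponding input gives moments with an injective differential. The Borsuk--Ulam argument after Eq.~\eqref{mom} then proves (i).

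For the QIF neuron $Z(\omega t)=\omega z(t)$, and direct differentiation gives $\ddot z=2-4\kappa^2z$. Two integrations by parts yield, for $l\ge1$,
\[
\hat z_l=\int_0^Tz\,e^{-il\omega t}dt
=\frac{[\dot z]+il\omega[z]}{l^2\omega^2-4\kappa^2}.
\]
Let $j_l$ and $r_l$ be the Fourier coefficients of the current on $[0,T]$ and of the rate on $[T,2T]$. Each neuron fires once in the second interval, so $r_l=\langle e^{ilK}\rangle/T$. Equation~\eqref{lin} gives
\[
r_l=\frac{il\omega}{T}\,\overline{\hat z_l}\;j_l+O(\epsilon^2),
\]
and the gain of harmonic $l$ is $\sigma_l$.

The first $n$ harmonics span $2n\ge d+1$ real dimensions. On a sphere of radius $\epsilon$ in a subspace of dimension $d+1$, some pair of opposite currents leads to the same model state. Their responses differ by at least $2\sigma_n\epsilon-O(\epsilon^2)$, which is the lower bound. Conversely, storing $j_1,\dots,j_{n-1}$ takes at most $d$ real variables. Predicting their linear response leaves an error of at most $\sigma_n\epsilon+O(\epsilon^2)$. This proves (ii).

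Let now $V_p=aV_r\to\infty$. Then $\omega\to2\kappa$, $[\dot z]\simeq-2(1+a)/V_p$, and $[z]=(1-a^2)/V_p^2+O(V_p^{-3})$. For fixed $d\ge2$ we obtain
\begin{equation}
\sigma_n\simeq\frac{n}{\pi(n^2-1)}\,\frac{1+a}{V_p}.
\label{rate}
\end{equation}
No fixed number of extra variables in Eqs.~\eqref{fre} can thus reduce this error below order $1/V_p$. Moreover, at finite $V_p$ we have $\sigma_n\ge|[z]|/T$ for all $n$. This floor is positive unless $V_p-V_r=g_0$. For tall spikes with $a\ne1$ it is approximately $\kappa|1-a^2|/(\pi V_p^2)$, in every dimension.

\paragraph{Firing-rate equations at one conductance.--}
Theorem 1(i) becomes false if $g$ is held fixed. Let $W$ range over the circle $\mathbb R\cup\{\infty\}$, and let $U$ be any smooth function on this circle. With $y=V-U(W)$ and $\zeta=W+y$, consider the neuron
\begin{subequations}
\label{new}
\begin{eqnarray}
\dot W&=&\zeta^2+\eta-g_0\zeta+y,\\
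\dot V&=&\frac{dU}{dW}\,\dot W-y+g_0V+j-gV .
\end{eqnarray}
\end{subequations}
It is smooth at $W=\infty$, where we count a spike, and it is Ohmic everywhere. Its voltage is bounded when $g=g_0$ and $j$ is bounded. On any interval where $U(W)=W$ it is exactly the QIF neuron $\dot V=V^2+\eta+j-gV$. Elsewhere $\eta$ acts as an intrinsic excitability rather than as an injected current.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $g\equiv g_0$, and let $\eta$ be Lorentzian with $\Delta\ge0$. Suppose that initially $y$ is common to all neurons, and that $\zeta$ has a Lorentzian density independent of $\eta$. Then the population~\eqref{new} obeys Eqs.~\eqref{fre} exactly, with $\dot y=j-y$ and mean voltage}
\begin{equation}
v=y+\int_{-\infty}^\infty\frac{r\,U(W)\,dW}{(W+y-v_s)^2+\pi^2r^2}.
\label{vnew}
\end{equation}

Indeed, at $g=g_0$ Eqs.~\eqref{new} are equivalent to
\[
\dot y=j-y,\qquad \dot\zeta=\zeta^2+\eta-g_0\zeta+j .
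\]
So $y$ stays common, and $\zeta$ is a QIF variable with infinite spikes. By~\cite{MPR15,PDR19}, the density of $\zeta$ at each $\eta$ stays Lorentzian. Its center and half-width are the real and imaginary parts of a complex solution $w(\eta,t)$ of the same equation, and $w(\bar\eta+i\Delta,t)=v_s+i\pi r$ satisfies Eqs.~\eqref{fre}. The function $w$ is holomorphic for $\operatorname{Im}\eta\ge0$, with values in the upper half-plane. The mean of $U(W)$ at given $\eta$ is the Poisson integral of $U$ at $w-y$, which is a bounded harmonic function of $\eta$. Its Lorentzian average is its value at $\bar\eta+i\Delta$, and this is Eq.~\eqref{vnew}.

For $j=0$ and $\eta>g_0^2/4$ the cycle is $y=0$. Along it $V=U(\zeta)$, with $\zeta$ running once around the circle. Every smooth waveform is therefore obtained for some $U$, and Eq.~\eqref{vnew} replaces the relation $v=v_s+r\ln a$. The intrinsic currents are tuned to $g_0$, however. For identical neurons and nonconstant $U$, Theorem 1(i) shows that no finite-dimensional model stays exact once $g$ is modulated, however weakly.

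\paragraph{Conclusions.--}
The limiting spike of~\cite{MP20} is a tangent with an impulse of area $\ln a$ at its pole. Theorem 1 shows that, in the setting considered here, the tangent itself cannot be changed. A smooth solvable neuron must follow Eq.~\eqref{tan} wherever it obeys Ohm's law. It must therefore either diverge, as the QIF neuron does, or suspend that law during part of the cycle, as in~\cite{Ces26}. For the finite QIF reset, Eq.~\eqref{sigma} gives the exact small-signal cost of a low-dimensional description.

Our results concern noiseless neurons with prescribed common input. For $\Delta>0$ they exclude models that relax to a fixed point, and not every finite-dimensional system. They also leave open whether one smooth neuron with bounded spikes can have a separate exact theory for each constant $g$ in an interval.

\end{document}
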